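# The Sharp Memory Exponent of Linear Gradient Recycling in Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo variational inference needs a gradient estimate at every iterate of an optimizer. Multi-level estimators, such as the one in Fujisawa's thesis, lower the variance by recycling past parameters and gradients. They are practical because they compress this history into two vectors. We determine how far linear estimators of this kind can be improved when $k$ vectors may be stored.

We consider $T$ iterates along which the variance of a gradient difference grows by at most $\nu^2$ per step, with initial gradient variance at most $\nu^2T$. The estimator makes $N\ge12$ evaluations per iteration on average. It uses i.i.d. base samples, which it may replay at no memory cost. We prove that every linear estimator with data-independent coefficients has worst-case mean squared error $\Omega(\nu^2T^{1/(k+1)}/N)$. This holds in every dimension and for arbitrary matrix coefficients. An explicit estimator matches the bound within a factor $O((k+1)^2)$ on trajectories independent of the samples.

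For scalar coefficients, the lower bound already holds for a standard Gaussian posterior, and in sufficiently high dimension it allows arbitrary adaptation to the data. With two vectors, the factor $T$ incurred by the thesis's estimator can be lowered to $T^{1/3}$, and no further within these classes. Our results concern estimation along a given trajectory, not the complexity of optimization.

# 1 Introduction

## 1.1 Gradient Recycling

Variational inference approximates a posterior by maximizing the evidence lower bound (ELBO). For complex models, the gradient of the ELBO must be estimated by sampling, and the variance of this estimate limits the method.

Fujisawa [7], in work later published with Sato [8], treats the iterations of the optimizer as the levels of a multi-level Monte Carlo estimator. This estimator involves the entire history. Lemma 3.1 of the thesis rewrites it as a recursion that needs only the previous parameter and the previous estimate.

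We ask what this compression costs, and what a few more vectors would buy. Variational inference adds a complication: the user generates the base samples, so any of them can be regenerated. Old noise can then be cancelled in two ways, by keeping an old gradient or by keeping an old parameter and replaying the sample. A lower bound has to account for both at once.

## 1.2 Contributions

We assume that the variance of gradient differences grows at most linearly with elapsed time (Assumption 3.1). This happens when a smooth model is evaluated along a random walk. It also happens when a model with a kink is evaluated along a straight line.

- **Lower bound.** Every linear estimator with data-independent coefficients and memory for $k$ vectors loses a factor $\Omega(T^{1/(k+1)})$ relative to $\nu^2/N$. The implied constant is absolute. Memory is counted in real numbers, so linear sketches and low-rank projections are covered (Theorem 3.2).
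- **Matching estimators.** The factor $O((k+1)^2T^{1/(k+1)})$ is attained with $k$ vectors. For even $k$, the guarantee also holds when the trajectory depends on earlier estimates (Theorem 3.1).
- **Two simple hard instances.** The same exponent is forced by a Gaussian posterior for estimators with scalar coefficients (Theorem 3.3). It is also forced by a one-dimensional Laplace posterior on a straight line, for unbiased estimators whose stored parameters are past iterates (Theorem 3.4).

## 1.3 Organization

Section 2 gives the background and related work. Section 3 presents the estimators and states the results. Section 4 contains the proofs, and Section 5 lists what remains open.

# 2 Background and Related Work

## 2.1 Background

Let $\mathcal L(\lambda)$, $\lambda\in\mathbb R^d$, be the ELBO, and let $\mathbf z=\mathcal T(\epsilon;\lambda)$ be a reparameterization. The reparameterized gradient

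$$g_\lambda(\epsilon)=\nabla_\lambda\big[\log p(\mathbf x,\mathcal T(\epsilon;\lambda))-\log q(\mathcal T(\epsilon;\lambda)\mid\lambda)\big]$$

has mean $\nabla\mathcal L(\lambda)$. We call the i.i.d. base samples $\epsilon_1,\epsilon_2,\dots$ *seeds*. The multi-level reparameterized gradient (MRG) estimator of [7] starts from a Monte Carlo average at $\lambda_0$ and uses fresh seeds in the recursion

$$\hat g_t=\hat g_{t-1}+\frac1{N_t}\sum_{n=1}^{N_t}\big[g_{\lambda_t}(\epsilon_{(n,t)})-g_{\lambda_{t-1}}(\epsilon_{(n,t)})\big].$$

Lemma 3.3 of [7] gives the variance order $\eta_{t-1}^2/N_t$, where $\eta_t$ is the learning-rate scheduler. Its proof holds the past fixed, so it measures only the newest correction. We study the full mean squared error, which includes the inherited noise.

## 2.2 Related Work

**Recursive and nested estimators.** Multi-level Monte Carlo is due to Heinrich and Giles [9, 10]. The MRG recursion has the form of SARAH [13] and SPIDER [5] without restarts. STORM [3] and PAGE [11] also store two vectors. Nested reference points appear in SNVRG [17], and tree-structured variance reduction appears in [2]. Our upper bounds use these ideas, and what we add to them is a smaller memory.

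**Lower bounds.** The bounds of Arjevani et al. [1] for stochastic optimization place no restriction on memory. Memory–query trade-offs for convex optimization [12, 15] concern exact gradients. Wu, Wang and Deng [16] determine the bit memory needed to estimate one fixed Gaussian mean. We know of no earlier memory lower bound for recycling gradients along a trajectory.

**Prefix sums.** With fresh seeds, linear recycling is closely related to factoring the prefix-sum matrix, as in private continual counting. Dvijotham et al. [4] obtain root mean squared error $O(T^{1/6})$ there with one noise buffer. This is the counterpart of our $T^{1/3}$ upper bound. They also compute numerical lower bounds for a fixed number of buffers. With replay, a restriction on such buffers alone does not force a polynomial loss (Remark 3.1).

**Proof ideas.** We adapt the dimension-counting proof of slice-rank lower bounds, due to Tao and to Sawin and Tao [14], to an approximate, matrix-valued setting. The use of geometrically growing time windows goes back to Fredman and Saks [6].

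Table 2.1 compares the estimators. Its first three rows follow by adding variances: restarting the MRG recursion every $B$ iterations gives error $O(\nu^2(T/B+B)/N)$.

**Table 2.1:** Order of the error under Assumption 3.1, in units of $\nu^2/N$.

| Estimator | Stored vectors | Error |
|---|---|---|
| Plain Monte Carlo | 0 | $T$ |
| MRG [7, 8] | 2 | $T$ |
| Restarted recursion [5, 13] | 2 | $T^{1/2}$ |
| Algorithm 2 | 2 | $T^{1/3}$ |
| Algorithm 1 | $k$ | $(k+1)^2\,T^{1/(k+1)}$ |
| Lower bound (Theorem 3.2) | $k$ | $T^{1/(k+1)}$ |

## 2.3 Notation

We write $\mathbb V$ for the trace of the covariance over $\epsilon$, with the parameters held fixed. The steps of the trajectory are $\zeta_s=\lambda_s-\lambda_{s-1}$. Intervals of iterations consist of integers. For such an interval $I$, put

$$\mathrm{Err}(I)=\frac1{|I|}\sum_{t\in I}\mathbb E\|\hat g_t-\nabla\mathcal L(\lambda_t)\|_2^2 .$$

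An estimator has *budget $N$ on $I$* if its expected number of evaluations of $g$ during $I$ is at most $N|I|$. Unless stated otherwise, $I=[1,T]$. Throughout, $c_0=10^{-7}$. We have not optimized constants.

# 3 Gradient Recycling with Bounded Memory

## 3.1 Key Idea

Consider a step made $B$ iterations ago. Its noise can be averaged only over the roughly $NB$ seeds evaluated since then. To keep the total error small, the estimator must repeatedly move old steps onto larger batches, cancelling their previous noise each time. We show that each time scale on which this happens costs one stored vector, whether a parameter or a gradient.

**Definition 3.1** (Linear Estimator)**.** The estimator knows $\lambda_0$ and receives $\lambda_1,\lambda_2,\dots$ in order. Between iterations it holds a parameter memory $\pi\in\mathbb R^{d_\pi}$ and a gradient memory $\rho\in\mathbb R^{d_\rho}$, both initially zero. In iteration $t$ it does the following.

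1. It evaluates $g_y(\epsilon_i)$ for finitely many pairs $(y,i)$. Each $y-\lambda_0$ is a linear function of $(\pi,\lambda_t-\lambda_0)$. Each seed may be new or previously used.
2. It computes $\hat g_t$ and the new $\rho$ as linear functions of the old $\rho$ and these evaluations.
3. It computes the new $\pi$ as a linear function of $(\pi,\lambda_t-\lambda_0)$.

The estimator has *memory $\kappa$* if $d_\pi+d_\rho\le\kappa d$ at all times. The split may vary with time.

The *plan* is the collection of all matrices and seed indices used, and it is not charged to memory. The estimator is *oblivious* if its plan, which may be random, does not depend on the model, the trajectory or the seeds. It is a *$k$-vector estimator* if its memory consists of at most $k$ vectors in $\mathbb R^d$ and all its maps are linear combinations of vectors with scalar coefficients.

## 3.2 Algorithm Derivation

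Fix $T\ge2$ and an integer $0\le k<T$. For $0\le j\le k$, set

$$r=\lceil T^{1/(k+1)}\rceil,\qquad L_j=\min\{r^{j+1},T\},\qquad \theta=\frac{N}{4(k+1)(r+1)},\qquad N^{(j)}=\lceil\theta L_j\rceil .$$

The *level* of iteration $t$ is the largest $\ell\le k$ such that $r^\ell$ divides $t-1$. Let $t_j$ be the latest iteration up to and including $t$ whose level is at least $j$.

Fix disjoint batches of $N^{(0)},\dots,N^{(k)}$ seeds, and let $\bar g_j(\lambda)$ be the average of $g_\lambda$ over batch $j$. We use a nested sum of the kind introduced in [17]:

$$\hat g_t=\bar g_k(\lambda_{t_k})+\sum_{j<k}\big[\bar g_j(\lambda_{t_j})-\bar g_j(\lambda_{t_{j+1}})\big].\tag{3.1}$$

Replay allows us to maintain this sum without storing any parameter.

> **Algorithm 1 (replayed seeds).** Store $R_0,\dots,R_{k-1}$, and let $R_k=0$. In an iteration $t$ of level $\ell$:
> 1. Output $\hat g_t=R_\ell+\bar g_\ell(\lambda_t)$.
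> 2. For every $j<\ell$, set $R_j\leftarrow\hat g_t-\bar g_j(\lambda_t)$.

With fresh seeds, one parameter–gradient pair can serve two levels.

> **Algorithm 2 (fresh seeds, $k$ even).** For each odd $j<k$, store $(\lambda_u,\hat g_u)$ for the latest completed iteration $u$ of level at least $j$. In an iteration $t$ of level $\ell$:
> 1. If $\ell=k$, output the average of $g_{\lambda_t}$ over $N^{(k)}$ fresh seeds.
> 2. Otherwise, take the pair $(\lambda_u,\hat g_u)$ stored for the odd $j\in\{\ell,\ell+1\}$. Output $\hat g_u$ plus the average of $g_{\lambda_t}-g_{\lambda_u}$ over $N^{(\ell)}$ fresh seeds.
> 3. Replace the pairs with $j\le\ell$ by $(\lambda_t,\hat g_t)$.

**Remark 3.1.** The sum (3.1) can also be maintained with one gradient vector and the iterates $\lambda_{t_0},\dots,\lambda_{t_k}$, at a constant-factor increase in cost. Whenever a term changes, one replays its batch to subtract the old value. Thus either memory can be made small if the other is large, and the lower bound must involve both.

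## 3.3 Theoretical Analysis

### 3.3.1 Assumption

**Assumption 3.1** (Linear Growth of Variance)**.** For $0\le s<t\le T$,

$$\mathbb E\,\mathbb V[g_{\lambda_t}-g_{\lambda_s}]\le\nu^2(t-s),\qquad \mathbb V[g_{\lambda_0}]\le\nu^2T,$$

where the outer expectation is over the trajectory.

### 3.3.2 Upper Bound

**Theorem 3.1** (Error with $k$ Vectors)**.** *Suppose that Assumption 3.1 holds and $N\ge12$. Algorithms 1 and 2 are oblivious $k$-vector estimators with budget $N$, and for every $t\le T$,*

$$\mathbb E\|\hat g_t-\nabla\mathcal L(\lambda_t)\|_2^2\le 48(k+1)^2\,\frac{\nu^2\,T^{1/(k+1)}}{N}.$$

*For Algorithm 1, the trajectory must be independent of the seeds. For Algorithm 2, $\lambda_t$ may depend on all seeds used before iteration $t$.*

*Proof.* See Section 4.1. □

### 3.3.3 Lower Bounds

**Theorem 3.2** (Lower Bound for Linear Estimators)**.** *Let $d,T\ge1$, $\nu>0$, $\kappa\ge0$ and $k=\lfloor\kappa\rfloor$. Use the variational family $\mathcal N(\lambda,I_d)$. Let $\lambda_0=0$, and let the steps be i.i.d. $\mathcal N(0,I_d/T)$, independent of the seeds. For every oblivious linear estimator with memory $\kappa$ and budget $N$, there is a model with a proper posterior for which Assumption 3.1 holds and*

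$$\mathrm{Err}([1,T])\ \ge\ \frac{c_0}{2}\,(k+1-\kappa)\,\frac{\nu^2\,T^{1/(k+1)}}{N+1}.$$

*Proof.* See Sections 4.2 and 4.3. □

Theorems 3.1 and 3.2 together give the following.

**Corollary 3.1** (Sharp Exponent)**.** *Fix $\kappa\ge0$, and let $N\ge12$ and $T\ge\kappa+2$. Consider oblivious linear estimators with memory $\kappa$ and budget $N$. Their minimax error, over models and seed-independent trajectories satisfying Assumption 3.1, is*

$$\Theta_\kappa\big(\nu^2\,T^{1/(\lfloor\kappa\rfloor+1)}/N\big).$$

In particular, a fraction of a vector does not improve the exponent. The constants in the two theorems also show that $\Theta(\log T/\log\log T)$ vectors are necessary and sufficient for a polylogarithmic loss in this class.

The hard model in Theorem 3.2 has a polynomial log-density of degree four. For scalar coefficients, a Gaussian posterior suffices, and obliviousness can be dropped.

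**Theorem 3.3** (Gaussian Posterior)**.** *Let the posterior be $\mathcal N(0,I_D)$. Use the diagonal Gaussian family with mean $\mathbf m$ and scale $\mathbf v$. Let $\lambda_t=(\mathbf m_t,\mathbf 1)$, where $\mathbf m_0=0$ and the steps of $\mathbf m_t$ are independent $\mathcal N(0,\eta_s^2I_D/D)$ vectors with $\eta_s>0$, independent of the seeds. Let $I$ be any interval of $T$ iterations. A $k$-vector estimator with budget $N$ on $I$ satisfies*

$$\mathrm{Err}(I)\ \ge\ \frac{c_0}{8}\,\Big(\min_{s\in I}\eta_s^2\Big)\,\frac{T^{1/(k+1)}}{N+1}$$

*in each of the following cases:*

*(a) The estimator is oblivious, and $D\ge1$ is arbitrary.*

*(b) The plan depends arbitrarily on the trajectory and the seeds, only $\epsilon_1,\dots,\epsilon_n$ are used, and $D$ is sufficiently large in terms of $n$ and $\max I$.*

*Proof.* See Section 4.4. □

This theorem has two consequences for the thesis.

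First, take $\eta_s=\eta$ with $\eta^2T\ge3D$, so that Assumption 3.1 holds with $\nu=\eta$. For any deterministic sample sizes, the MRG error at time $t$ is at least

$$\eta^2\sum_{s=1}^t\frac1{N_s}\ \ge\ \frac{\eta^2t^2}{\sum_{s=1}^t N_s}\ \ge\ \frac{2\eta^2t^2}{NT}.$$

Its average over $t$ is at least $2\eta^2T/(3N)$. Algorithm 2 gains a factor of order $T^{2/3}$ with the same memory, and no oblivious two-vector estimator has error of smaller order.

Second, take a polynomially decreasing schedule and $I=(T,2T]$. Every oblivious $k$-vector estimator with budget $N\ge1$ then exceeds the order $\eta_t^2/N$ by a factor $\Omega(T^{1/(k+1)})$, however many evaluations it made before $I$. So the order in Lemma 3.3 of [7] cannot be upgraded to a mean squared error bound based on step lengths alone within this class.

Finally, the phenomenon does not require a random trajectory. A *checkpoint estimator* is a $k$-vector estimator whose stored parameters are copies of past iterates, and which evaluates only at these, at $\lambda_0$, or at the current iterate. It is *unbiased* if, in $\hat g_t$, the total weight of the evaluations at $\lambda_u$ is one for $u=t$ and zero otherwise. The MRG estimator and Algorithms 1 and 2 are of this type.

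**Theorem 3.4** (Laplace Posterior on a Line)**.** *Let the posterior be proportional to $e^{-|z|}$, let the variational family be $\mathcal N(\lambda,1)$, and let $\lambda_t=t/T$. Then Assumption 3.1 holds with $\nu^2=2/T$. Every oblivious unbiased checkpoint estimator with $k$ vectors and budget $N$ satisfies*

$$\mathrm{Err}([1,T])\ \ge\ \frac{c_0}{14}\,\frac{\nu^2\,T^{1/(k+1)}}{N+1}.$$

*Proof.* See Section 4.5. □

# 4 Proofs

## 4.1 Proof of Theorem 3.1

*Cost.* At most $T/r^j+1$ iterations have level at least $j$. We have $(T/r^j+1)L_j\le(r+1)T$. Since $r\ge2$ and $k<T$, we also have $\sum_{j\le k}(T/r^j+1)\le3T$. Each algorithm therefore makes at most

$$2\sum_{j\le k}(T/r^j+1)N^{(j)}\le2(k+1)\theta(r+1)T+6T\le NT$$

evaluations.

*Algorithm 1.* In an iteration of level $\ell<k$, the register $R_\ell$ was last written at time $t_{\ell+1}$. Hence

$$\hat g_t=\hat g_{t_{\ell+1}}+\bar g_\ell(\lambda_t)-\bar g_\ell(\lambda_{t_{\ell+1}}),$$

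and (3.1) follows by induction. Given the trajectory, the terms of (3.1) are independent, and their means telescope to $\nabla\mathcal L(\lambda_t)$.

Assumption 3.1 gives $\mathbb E\,\mathbb V[g_{\lambda_u}]\le4\nu^2T$ for all $u\le T$. Also $L_k=T$ and $t_j-t_{j+1}\le L_j$. The error is therefore at most

$$\frac{4\nu^2T}{N^{(k)}}+\sum_{j<k}\frac{\nu^2L_j}{N^{(j)}}\le\frac{(k+4)\nu^2}{\theta}.\tag{4.1}$$

The claim follows from $k+4\le4(k+1)$ and $r+1\le3T^{1/(k+1)}$.

*Algorithm 2.* Unroll the recursion from $t$. This gives a deterministic decreasing sequence of iterations whose levels are nondecreasing and which ends at level $k$. The centered batch averages at these iterations are martingale differences, so their second moments add.

A link leaving an iteration of level at most $j$ never skips an iteration of level greater than $j$. The links leaving level $j<k$ thus cover non-overlapping parts of $[t_{j+1},t]$, and their total length is at most $L_j$. This gives (4.1) again. □

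## 4.2 An Inequality for Plans

All three lower bounds follow from one statement about deterministic plans.

Let $G$ be uniformly distributed on the symmetric $d\times d$ matrices with $\|G\|_F^2=d$. For a random matrix $Y$ of any shape, put $\|Y\|_G^2=d^{-1}\mathbb E\|Y\|_F^2$. Thus $\|G\|_G=1$.

For symmetric $S$, isotropy gives $\mathbb E\langle G,S\rangle^2=2\|S\|_F^2/(d+1)$. Taking $S=(uw^\top+wu^\top)/2$ shows that $\mathbb E(u^\top Gw)^2\ge\|u\|_2^2\|w\|_2^2/(2d)$. Summing over the rows of a deterministic matrix $A$ and the columns of a deterministic matrix $B$ gives

$$\|AGB\|_G^2\ge\frac{\|A\|_F^2\,\|B\|_F^2}{2d^2}.\tag{4.2}$$

Fix a deterministic plan. Index its evaluations by $e$, and let $y_e$ and $i(e)$ be the point and seed index of evaluation $e$. Composing the linear maps of the plan gives $d\times d$ matrices $C_{es}$ and $M_{te}$ such that

$$y_e-\lambda_0=\sum_sC_{es}\zeta_s,\qquad \hat g_t=\sum_eM_{te}\,g_{y_e}(\epsilon_{i(e)}).$$

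For $s\le t$, define

$$X_{ts}[i]=\sum_{e:\,i(e)=i}M_{te}\,G\,C_{es}\quad(i\ge1),\qquad X_{ts}[0]=G-\sum_{i\ge1}X_{ts}[i].$$

The entry $X_{ts}[i]$ represents the noise of step $s$ that seed $i$ contributes to output $t$. The entry $X_{ts}[0]$ represents the bias. For any such array, write $\|X\|^2=\sum_{i\ge0}\|X[i]\|_G^2$.

We have $C_{es}=0$ if $e$ occurs before iteration $s$, and $M_{te}=0$ if $e$ occurs after iteration $t$. This gives the following property.

**(S)** The entries of $X_{ts}$ sum to $G$. They vanish except at index $0$ and at seeds evaluated during $[s,t]$.

**Proposition 4.1.** *Let a deterministic plan have memory $\kappa$, and put $k=\lfloor\kappa\rfloor$. Suppose that it makes $\bar nT$ evaluations during an interval $I$ of $T$ iterations. Then*

$$\delta^2:=\frac1T\sum_{\substack{s,t\in I\\ s\le t}}\|X_{ts}\|^2\ \ge\ c_0\,(k+1-\kappa)\,\frac{T^{1/(k+1)}}{\bar n+1}.$$

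*Proof.* Let $n_t$ be the number of evaluations in iteration $t$. In this proof, put $r=\lfloor(T/4)^{1/(k+1)}\rfloor$.

By (S) and the Cauchy–Schwarz inequality, $\|X_{tt}\|^2\ge1/(n_t+1)$. Jensen's inequality then gives $\delta^2\ge1/(\bar n+1)$. If $r<64$, then $T^{1/(k+1)}<256$, and the claim follows. We may therefore assume that $r\ge64$. In this case $r\ge T^{1/(k+1)}/8$.

**Step 1: choosing a time at which to inspect the memory.** For an iteration $\tau$ and $0\le j\le k+1$, define the past and future windows

$$P_j=(\tau-r^j,\tau],\qquad F_j=(\tau,\tau+r^j],\qquad W_j=P_j\cup F_j .$$

Call $\tau$ *admissible* if $W_{k+1}\subseteq I$. At least $T/2$ iterations are admissible. For $0\le h,l\le k+1$, put

$$\omega_{hl}=\frac1{r^{h+l}}\sum_{t\in F_h}\sum_{s\in P_l}X_{ts},\qquad z_{hl}=2^{-|h-l|}\,r^{\max(h,l)}\,\|\omega_{hl}\|^2,\qquad Z=\sum_{h,l}z_{hl}.$$

Let $E_j$ consist of the index $0$ and the seeds evaluated during $W_j$. We claim that some admissible $\tau$ satisfies

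$$|E_j|\le16(\bar n+1)r^j\ \text{ for all }j,\qquad Z\le40\,\delta^2.\tag{4.3}$$

Call an admissible $\tau$ *bad* if one of its windows has $\sum_{t\in W_j}n_t>8\bar n|W_j|$. These windows cover the bad iterations. A minimal subfamily with the same union covers each point at most twice, so at most $T/4$ iterations are bad. (None is bad if $\bar n=0$.) At least $T/4$ admissible iterations remain, and they satisfy the first part of (4.3).

For the second part, convexity gives

$$z_{hl}\le2^{-|h-l|}\,r^{-\min(h,l)}\sum_{t\in F_h}\sum_{s\in P_l}\|X_{ts}\|^2 .$$

Fix $s<t$, and write $u=t-s$, $\mu=\min(h,l)$ and $\Delta=h-l$. At most $\min(u,r^\mu)$ values of $\tau$ have $t\in F_h$ and $s\in P_l$. There are none unless $u<2r^{\mu+|\Delta|}$. Hence, when we sum the bound on $Z$ over admissible $\tau$, the coefficient of $\|X_{ts}\|^2$ is at most

$$\sum_{\Delta\in\mathbb Z}2^{-|\Delta|}\sum_{\mu\ge0}\min(1,u/r^\mu)\,\mathbf 1\{u<2r^{\mu+|\Delta|}\}.$$

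Let $\mu_0\ge0$ be the least integer with $u<2r^{\mu_0}$. The inner sum has at most $|\Delta|+1$ nonzero terms with $\mu\le\mu_0$. Its terms with $\mu>\mu_0$ total at most $2/(r-1)\le1$. The coefficient is therefore at most $\sum_\Delta2^{-|\Delta|}(|\Delta|+2)=10$.

Thus $\sum_\tau Z\le10T\delta^2$, and one of the remaining iterations satisfies (4.3). Fix this $\tau$.

**Step 2: the constraint imposed by memory.** Let $\pi$ and $\rho$ be the memories at the end of iteration $\tau$. Write $\pi=\sum_{s\le\tau}\Pi_s\zeta_s$. Let $\Sigma_s$ be the $(d_\pi+d)\times d$ matrix obtained by stacking $\Pi_s$ on $I_d$.

For an evaluation $e$ after $\tau$, the vector $y_e-\lambda_0$ is a linear function of $\pi$ and of displacements $\lambda_u-\lambda_0$ with $u>\tau$. Each such displacement contains every $\zeta_s$, $s\le\tau$, with coefficient $I_d$. Hence $C_{es}=\Lambda_e\Sigma_s$ for all $s\le\tau$, where $\Lambda_e$ does not depend on $s$.

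For $t>\tau$, the output $\hat g_t$ equals $\Gamma_t\rho$ plus a linear function of evaluations after $\tau$. Here $\Gamma_t$ is a deterministic $d\times d_\rho$ matrix. Splitting the evaluations at $\tau$ therefore gives

$$X_{ts}[i]=\Gamma_t\,U_s[i]+Y_t[i]\,\Sigma_s\qquad(s\le\tau<t)$$

for $i\ge1$, where $U_s[i]$ does not depend on $t$ and $Y_t[i]$ does not depend on $s$. The same identity holds for $i=0$, with

$$U_s[0]=-\sum_{i\ge1}U_s[i],\qquad Y_t[0]=(0\ \ G)-\sum_{i\ge1}Y_t[i].$$

Let bars denote averages over $F_h$ or $P_l$. Then

$$\omega_{hl}[i]=\bar\Gamma_h\,\bar U_l[i]+\bar Y_h[i]\,\bar\Sigma_l\qquad(i\ge0).\tag{4.4}$$

**Step 3: annihilating both terms.** Consider the row vectors $(u_0,\dots,u_{k+1})\in\mathbb R^{(k+2)d}$ that satisfy

$$\sum_h(2^hu_h-2^{h-1}u_{h-1})\,\bar\Gamma_h=0,\qquad u_{-1}=0.$$

They form a subspace of dimension at least $(k+2)d-d_\rho$. Let the rows of $A=(A_0\ \cdots\ A_{k+1})$ be an orthonormal basis of this subspace.

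Likewise, the column vectors that satisfy $\sum_l\bar\Sigma_l(2^lw_l-2^{l-1}w_{l-1})=0$, with $w_{-1}=0$, form a subspace of dimension at least $(k+1)d-d_\pi$. Let the columns of $B$ be an orthonormal basis of it, and let $B_0,\dots,B_{k+1}$ be the blocks of $d$ rows of $B$.

Every block has operator norm at most one. Hence the numbers $a_j=\|A_j\|_F^2/d$ and $b_j=\|B_j\|_F^2/d$ lie in $[0,1]$. The sums $\sum_ja_j$ and $\sum_jb_j$ are the two dimensions divided by $d$. Therefore

$$\sum_{j=0}^{k+1}a_jb_j\ \ge\ \sum_{j=0}^{k+1}(a_j+b_j-1)\ \ge\ k+1-\kappa.\tag{4.5}$$

Put $\alpha_h=2^hA_h-2^{h-1}A_{h-1}$ and $\beta_l=2^lB_l-2^{l-1}B_{l-1}$, with $A_{-1}=0$ and $B_{-1}=0$. Their operator norms are at most $\frac32 2^h$ and $\frac32 2^l$. By construction, $\sum_h\alpha_h\bar\Gamma_h=0$ and $\sum_l\bar\Sigma_l\beta_l=0$. Equation (4.4) now gives

$$\sum_{h,l}\alpha_h\,\omega_{hl}[i]\,\beta_l=0\qquad\text{for every }i\ge0.\tag{4.6}$$

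**Step 4: summing over the seeds of one window.** Fix $j$, and sum (4.6) over $i\in E_j$. If $h,l\le j$, property (S) gives $\sum_{i\in E_j}\omega_{hl}[i]=G$. These terms telescope, and we obtain

$$4^jA_jGB_j=-\sum_{\max(h,l)>j}\alpha_h\Big(\sum_{i\in E_j}\omega_{hl}[i]\Big)\beta_l .$$

Apply (4.2) on the left, and the triangle and Cauchy–Schwarz inequalities on the right:

$$\sqrt{a_jb_j/2}\ \le\ \frac94\sqrt{|E_j|}\sum_{\max(h,l)>j}2^{h+l-2j}\,\|\omega_{hl}\|.$$

Write $m=\max(h,l)-j\ge1$, so that $2^{h+l-2j}=4^m2^{-|h-l|}$. Since $r\ge64$, we have $(4/\sqrt r)^m\le(4/\sqrt r)\,2^{1-m}$. By (4.3) and the definition of $z_{hl}$,

$$\sqrt{a_jb_j/2}\ \le\ 36\sqrt{\frac{\bar n+1}{r}}\sum_{\max(h,l)>j}2^{1-m}\,2^{-|h-l|/2}\sqrt{z_{hl}}.$$

For each $m$, the weights $2^{-|h-l|}$ sum to at most $3$. Hence $\sum2^{1-m}2^{-|h-l|}\le6$, and the Cauchy–Schwarz inequality gives

$$a_jb_j\le15552\,\frac{\bar n+1}{r}\sum_{\max(h,l)>j}2^{1-m}z_{hl}.$$

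Now sum over $j$. Each $z_{hl}$ receives total weight at most $2$. By (4.5) and (4.3),

$$k+1-\kappa\ \le\ 31104\,\frac{\bar n+1}{r}\,Z\ \le\ 31104\cdot40\cdot8\,\frac{(\bar n+1)\,\delta^2}{T^{1/(k+1)}}.$$

The numerical factor is less than $10^7$. □

## 4.3 Proof of Theorem 3.2

Multiplying the log-density by a positive constant multiplies every gradient and every output by that constant. It therefore suffices to treat $\nu^2=2d/T$.

*The model.* Let $\Theta$ have the law of $G$. Independently, let $K$ be uniformly distributed on the symmetric tensors of order three on $\mathbb R^d$ with $\|K\|_F^2=d$. Up to an additive constant, put

$$\log p(\mathbf x,\mathbf z)=\tfrac12\mathbf z^\top\Theta\mathbf z+\tfrac16K[\mathbf z,\mathbf z,\mathbf z]-\gamma\|\mathbf z\|_2^4 .$$

The posterior is proper for every $\gamma>0$. With $H(\mathbf z)=K[\mathbf z,\cdot,\cdot]$, we have

$$g_y(\epsilon)=\Theta y+H(\epsilon)y+\Theta\epsilon+\tfrac12H(\epsilon)\epsilon+\tfrac12H(y)y-4\gamma\|y+\epsilon\|_2^2(y+\epsilon).\tag{4.7}$$

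At $\gamma=0$, every pair $(\Theta,K)$ satisfies

$$\mathbb E\,\mathbb V[g_{\lambda_t}-g_{\lambda_s}]=\frac{t-s}{T}\|K\|_F^2=\frac{d(t-s)}T,\qquad \mathbb V[g_0]=\|\Theta\|_F^2+\tfrac12\|K\|_F^2=\frac{3d}2 .$$

These variances are continuous in $(\Theta,K,\gamma)$, and $(\Theta,K)$ ranges over a compact set. We can therefore fix $\gamma>0$ so that Assumption 3.1 holds for all $(\Theta,K)$.

*Covariances.* For symmetric $S$, the symmetrization of $S\otimes\epsilon$ has squared norm

$$\tfrac13\big(\|S\|_F^2\|\epsilon\|_2^2+2\|S\epsilon\|_2^2\big),$$

whose mean is $(d+2)\|S\|_F^2/3$. Since $K$ is isotropic, $\mathbb E\langle H(\epsilon),S\rangle^2$ is proportional to $\|S\|_F^2$. Also $\mathbb E\|H(\epsilon)\|_F^2=d$. Hence $H(\epsilon)$ has the same covariance as $G$.

Given $(\Theta,K)$, the matrices $H(\epsilon_i)$ are independent and centered. Thus $\Theta,H(\epsilon_1),H(\epsilon_2),\dots$ are mutually uncorrelated.

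*The error.* Condition on the plan. The sign changes $(\Theta,K)\mapsto-(\Theta,K)$ and $(\zeta_s)_s\mapsto-(\zeta_s)_s$ preserve the joint law. Taking the part of a random vector that is odd under both is therefore an orthogonal projection in $L^2$.

Only the first two terms of (4.7) survive this projection. The projection of $\hat g_t-\nabla\mathcal L(\lambda_t)$ is

$$\sum_{s\le t}\Big[\sum_eM_{te}\big(\Theta+H(\epsilon_{i(e)})\big)C_{es}-\Theta\Big]\zeta_s .$$

The steps are independent of the bracketed matrices. By the covariance computation, the second moment of this vector is $(d/T)\sum_{s\le t}\|X_{ts}\|^2$.

Averaged over the model, the error is thus at least $(\nu^2/2)\,\delta^2$. Apply Proposition 4.1 and average over the plan, using $\mathbb E[1/(\bar n+1)]\ge1/(N+1)$. The claimed bound holds on average over $(\Theta,K)$, and hence for some $(\Theta,K)$. □

## 4.4 Proof of Theorem 3.3

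A realized plan of a $k$-vector estimator is also a plan in dimension $d=1$ with memory $k$. In that dimension $G=\pm1$. We can therefore write $X_{ts}[i]=x_{ts}[i]\,G$ with real numbers $x_{ts}[i]$, and $\|X_{ts}\|^2=\sum_{i\ge0}x_{ts}[i]^2$.

Every evaluation point has scale $\mathbf 1$. With $\odot$ denoting the entrywise product,

$$-g_{(\mathbf m,\mathbf 1)}(\epsilon)=(\mathbf m,0)+(0,\mathbf m\odot\epsilon)+(\epsilon,\epsilon\odot\epsilon-\mathbf 1).$$

The mean of the right-hand side is $(\mathbf m,0)$. Put $\xi_s=\mathbf m_s-\mathbf m_{s-1}$. For suitable scalars $w_{ti}$,

$$\hat g_t-\nabla\mathcal L(\lambda_t)=\sum_{s\le t}x_{ts}[0]\,(\xi_s,0)-\sum_{s\le t}\sum_{i\ge1}x_{ts}[i]\,(0,\xi_s\odot\epsilon_i)-\sum_{i\ge1}w_{ti}\,(\epsilon_i,\epsilon_i\odot\epsilon_i-\mathbf 1).$$

Divide the vectors in the first two sums by $\eta_s$, and those in the last sum by $\sqrt{3D}$. The Gram matrix of the normalized vectors is an average of $D$ i.i.d. matrices whose mean is the identity.

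In case (a), the coefficients are independent of these vectors. Given the plan, the mean squared error at time $t$ is therefore at least $\sum_{s\le t}\eta_s^2\|X_{ts}\|^2$. Proposition 4.1 and Jensen's inequality finish the proof.

In case (b), only the finitely many vectors with $s\le\max I$ and $i\le n$ occur. Let $\Omega$ be the event that their Gram matrix has smallest eigenvalue at least $1/2$. By the law of large numbers, $\mathbb P(\Omega)\ge1/2$ for all sufficiently large $D$.

On $\Omega$, the squared error at time $t$ is at least $\frac12\sum_{s\le t}\eta_s^2\|X_{ts}\|^2$ for every choice of coefficients. We may thus apply Proposition 4.1 to the realized plan. Finally, the Cauchy–Schwarz inequality gives

$$\mathbb E\Big[\frac{\mathbf 1_\Omega}{\bar n+1}\Big]\ge\frac{\mathbb P(\Omega)^2}{\mathbb E[\bar n+1]}\ge\frac1{4(N+1)},$$

which proves the claim. □

## 4.5 Proof of Theorem 3.4

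Let $J_s$ be the real interval $(-s/T,-(s-1)/T)$. Almost surely,

$$g_{\lambda_u}(\epsilon)=-\operatorname{sign}(\epsilon)-2\sum_{s\le u}\mathbf 1\{\epsilon\in J_s\}.$$

The standard normal density lies between $0.24$ and $0.4$ on $[-1,0]$. Hence $\mathbb V[g_{\lambda_t}-g_{\lambda_s}]\le2(t-s)/T$. Since $\mathbb V[g_0]=1$, Assumption 3.1 holds.

Condition on the plan, and define $x_{ts}[i]$ as in Section 4.4. An evaluation at $\lambda_u$ has $C_{es}=\mathbf 1\{s\le u\}$, so unbiasedness gives $x_{ts}[0]=0$. Moreover, $\hat g_t=\sum_if_i(\epsilon_i)$, where

$$f_i(\epsilon)=-w_{ti}\operatorname{sign}(\epsilon)-2\sum_{s\le t}x_{ts}[i]\,\mathbf 1\{\epsilon\in J_s\}$$

for some scalars $w_{ti}$.

The values of $f_i$ on $(-\infty,-1)$ and on $J_s$ differ by $2x_{ts}[i]$. With an independent copy $\epsilon'$, we have $\mathbb V[f_i]=\frac12\mathbb E(f_i(\epsilon)-f_i(\epsilon'))^2$. Since $\mathbb P(\epsilon<-1)>0.15$,

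$$\mathbb V[f_i]\ge4\,\mathbb P(\epsilon<-1)\sum_{s\le t}\mathbb P(\epsilon\in J_s)\,x_{ts}[i]^2\ge\frac1{7T}\sum_{s\le t}x_{ts}[i]^2 .$$

Sum over the independent seeds and average over $t$. The error is at least $\delta^2/(7T)=\nu^2\delta^2/14$. Proposition 4.1 and Jensen's inequality complete the proof. □

# 5 Conclusion and Future Work

Under linear growth of variance, oblivious linear recycling with $k$ stored vectors has error exponent exactly $1/(k+1)$. Replaying seeds, sketching the memory linearly, and shifting memory between parameters and gradients cannot improve this exponent. The two vectors kept by the MRG recursion suffice for the factor $T^{1/3}$, whereas the recursion itself incurs $T$.

Several questions remain open. Our bounds differ by a factor of order $(k+1)^2$, which matters when $k$ grows with $T$. The lower bounds do not cover nonlinear compression such as quantization, or dependent seeds such as randomized quasi-Monte Carlo points. They also treat the trajectory as an input. We do not know whether a similar hierarchy governs the total cost of optimization, where the method chooses its own trajectory.
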